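# How Many Labels to Ask For: Metric Entropy Determines the Cost of Learning Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous agent must recognize the states it cannot recover from, and the labels that teach it to do so come from a human. Along one trajectory these labels are monotone, so binary search makes each label worth a full bit. We show that nearly the same holds in every environment, even when only an approximate classifier is wanted. Fix any reachability order and any distribution over states, and let $H$ be the metric entropy, at radius $\epsilon$, of the possible reversible sets. Then $O\big(H(\log\log(H/\epsilon))^2\big)$ labels suffice for error $O(\epsilon)$, while $\Omega(H)$ are needed for error $\epsilon/8$ even if the supervisor answers arbitrary yes/no questions. The extra factor disappears when the entropy grows polynomially in $1/\epsilon$. Earlier general bounds lose a factor $1/\epsilon$, or depend on quantities that can be arbitrarily larger than $H$. We also give a version for unknown dynamics and a polynomial-time version, each with logarithmic losses.

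## 1 Introduction

A robot that practices unattended has to notice when it is stuck, for instance when the object it was handling has rolled out of reach. Xie et al. [1] address this with PAINT, which trains a reversibility classifier and calls for help when the classifier fires. They observe that a trajectory never returns to reversible states after leaving them. A trajectory of length $T$ can therefore be labeled with $O(\log T)$ queries. Their agents still use thousands of labels, and they suggest that better querying could reduce this number.

We ask how far it can be reduced. Labeling trajectories one at a time ignores two things. Trajectories meet, so a label on one carries information about others. A classifier also only needs to be right on most states. For example, suppose $K$ trajectories pass through the same $1/\epsilon$ evenly spaced checkpoints and are otherwise disjoint. Exact labeling needs at least $K$ labels in the worst case, but error $O(\epsilon)$ takes only $O(\log(1/\epsilon))$.

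The natural benchmark is the number of bits needed to describe the reversible set to accuracy $\epsilon$, its *metric entropy*. For general classes of classifiers, labels fall far short of this benchmark. If the target is one of $1/\epsilon$ disjoint regions, then $\log(1/\epsilon)$ bits describe it, but finding it takes $\Omega(1/\epsilon)$ labels. Reachability orders contain such searches as subproblems, so an informative query need not exist at a given moment.

Our main result is that the total cost is nevertheless close to the entropy, for every order and every distribution. The key observation is that a union of valid reversible sets is again valid. Many unlikely surprises can therefore be superposed into one set of high entropy, which limits how many places a surprise can hide. We turn this into a procedure called *posterior-guided entropy-efficient labeling* (PEEL), whose cost is within a doubly logarithmic factor of the entropy (Theorems 5.6 and 5.7). We then show that unlabeled trajectories can stand in for knowledge of the order (Theorem 6.1), and that a simple efficient rule is optimal up to logarithmic factors in cost and accuracy (Theorem 6.2).

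## 2 Related Work

**Reversibility in RL.** Agents can detect irreversibility through failed attempts to return [2], self-supervision [3], or human labels [1]. Nguyen and Cheng [4] bound the number of resets in linear MDPs. We study the other form of help used in [1], the labels.

**Searching ordered sets.** The closest earlier result is due to Linial and Saks [5]. They prove that an ideal of a finite poset can be identified *exactly* with a number of queries logarithmic in the number of ideals. Tao [6] obtains $O(w\log(1+n/w))$ labels for $n$ points of width $w$, together with guarantees for non-monotone labels. Both bounds are at least $w$, which can be arbitrarily larger than the metric entropy, as the checkpoint example shows. Our main theorem is an approximate counterpart of the Linial–Saks theorem.

**Active learning.** For any class with entropy $H$ at radius $\epsilon$, $O(H/\epsilon)$ random labels give error $O(\epsilon)$ [7]. Arbitrary yes/no questions reduce the cost to $O(H)$, and this is optimal [8]. Our lower bound is the argument of [8]. Whether ordinary labels come close depends on further parameters, such as the splitting index [9] or the star number [10]. We show that monotone classes need no further parameter. Section 6.1 uses unlabeled data to discard incompatible classifiers, as in [11].

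**Entropy methods.** Our first step is an information-gain argument in the style of [12]. Taking unions of independent copies to increase entropy is Gilmer's idea [13], used for sparsification by Brakensiek and Guruswami [14]. We combine it with greedy conditioning, as in correlation rounding [15]. The radii in Section 5.4 resemble those of Mettu and Plaxton [16], and the random ideals behind Theorem 6.2 resemble Talagrand's random monotone functions [17].

## 3 Learning Reversibility from State Labels

Let $\mathcal S$ be a finite set of states with undetermined labels, and let $\rho$ be a distribution on $\mathcal S$, such as that of a replay buffer. No bound in Section 5 depends on $|\mathcal S|$. Write $x\preceq y$ if $y$ is known to be reachable from $x$. We allow $\preceq$ to be any reflexive and transitive relation.

A state is *reversible* if the agent can return from it to the initial state. The set $R$ of reversible states is an *ideal*: if $y\in R$ and $x\preceq y$, then $x\in R$. Every ideal is possible, since an untried action might lead home from exactly its states. An *ideal of* $A\subseteq\mathcal S$ is an ideal for the restriction of $\preceq$ to $A$. We write $R_x$ for the indicator of $x\in R$.

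A *labeler* knows $\preceq$ and $\rho$, adaptively queries values $R_x$, and outputs a set $\hat R$. It may be randomized. Let $Q(\epsilon)$ be the least worst-case expected number of queries among labelers that satisfy
$$\mathbb E\,\rho(R\triangle\hat R)\le\epsilon\quad\text{for every ideal }R .$$
Let $N(\epsilon)$ be the least number of sets such that every ideal is within distance $\epsilon$ of one of them, where the distance is $\rho(\cdot\,\triangle\,\cdot)$. The *metric entropy* is $H(\epsilon)=1+\ln N(\epsilon)$.

## 4 Preliminaries

By the minimax theorem, it will suffice to design a labeler for each prior distribution on ideals. We therefore treat $R$ as random, and call the numbers $\mathbb P(x\in R)$ its *marginals*. Since $R$ is an ideal, the states whose marginal exceeds a given threshold form an ideal. The same holds for every posterior.

Fix a price $\lambda>0$ and let $\omega=\lambda\rho$. The *weighted error* of a step is the $\omega$-mass of the states that it declares wrongly. We measure the difficulty of a region $A\subseteq\mathcal S$ by a worst-case rate–distortion functional [18]:
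$$\Lambda(A)=\sup_{R}\ \min_{\tilde R}\ \Big\{I(R;\tilde R)+\mathbb E\,\omega(R\triangle\tilde R)\Big\}.$$
Here $R$ ranges over random ideals of $A$, $\tilde R$ ranges over random subsets of $A$ jointly distributed with $R$, and $I$ is mutual information in nats. We call $\tilde R$ a *sketch* of $R$, and the quantity in braces its *cost*. Reversing the order leaves $\Lambda$ unchanged, by taking complements.

Call two sets *separated* if no state of one is comparable to a state of the other.

**Lemma 4.1.** *The function $\Lambda$ is monotone and subadditive. It is additive on pairwise separated sets. Moreover,*
$$\tfrac18\min\{1,\omega(A)\}\le\Lambda(A)\le\omega(A),\qquad \Lambda(\mathcal S)\le\ln N(t)+\lambda t\quad\text{for all }t>0 .$$

All proofs are in Appendix A.

## 5 Posterior-Guided Entropy-Efficient Labeling

PEEL works in passes. A pass on a region $A$ declares labels for some states and *defers* the others. It uses slightly more than $\Lambda(A)$ queries and incurs weighted error $O(\Lambda(A))$. The deferred region has at most half the difficulty of $A$ in expectation, so the costs form a geometric series. Sections 5.1–5.4 describe the components, and Section 5.5 combines them.

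### 5.1 Querying Uncertain States

We first query uncertain states at which a sketch is reliable. Each such query reveals information about the sketch, and there is at most $\Lambda(A)$ to reveal.

**Lemma 5.1.** *Let $R$ be a random ideal of $A$, and let $0<\tau<1/2$. With at most $2\Lambda(A)/\tau$ expected queries, one can partition $A$ into $A^0,A^1,F$ with the following properties. The posterior marginals are at most $\tau$ on $A^0$ and at least $1-\tau$ on $A^1$. Declaring the more likely label on $F$ has expected weighted error at most $4\Lambda(A)$.*

This does not finish the job, because $A^0$ and $A^1$ may be very heavy. Taking $\tau$ of order $\epsilon$ would only recover the bound $O(H/\epsilon)$. We now concentrate on $A^0$. The set $A^1$ is treated in the same way, with the order and the labels reversed.

### 5.2 Deferring Unlikely Ideals

The following lemma lets us postpone the regions in which a surprise occurs.

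**Lemma 5.2.** *If $Z$ is a random ideal of a fixed set $A$, with marginals at most $\gamma$, then $\mathbb E\,\Lambda(Z)\le4\gamma\Lambda(A)$.*

For the width, the analogous statement follows from Dilworth's theorem [19], since $Z$ meets each chain with probability at most $\gamma$. An order of small entropy need not be covered by few chains, so Lemma 5.2 takes the place of a chain decomposition.

### 5.3 Amplifying Rare Surprises

When all marginals are at most $\tau$, a query reveals little. The union of about $1/\tau$ independent copies of $R$ is still an ideal, however, so it has a cheap sketch. A batch of queries that predicts this union to constant accuracy predicts each copy to accuracy of order $\tau$.

**Lemma 5.3.** *Let $R$ be a random subset of $A$ with marginals at most $\tau\le1/2$. Suppose that the union of $\lceil1/(4\tau)\rceil$ independent copies of $R$ has a sketch of cost at most $K$. For every $\gamma>0$ there are non-random sets $B,F\subseteq A$, with $|B|\le8K/\gamma$ and $\omega(F)\le16K/\gamma$, such that $q(x)=\mathbb P(x\in R\mid R\cap B)$ satisfies*
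$$\mathbb E\big[q(x)(1-q(x))\big]\le\gamma\tau\qquad\text{for all }x\in A\setminus F .$$

For a random ideal we may take $K=\Lambda(A)$. A *halving step* queries $B$, declares $F$ irreversible, and defers $Z=\{x\in A\setminus F:q(x)>\tau/2\}$. The remaining states have posterior marginals at most $\tau/2$.

**Corollary 5.4.** *If $\tau\le\gamma\le1/2$, a halving step uses at most $8\Lambda(A)/\gamma$ queries and has expected weighted error at most $16\tau\Lambda(A)/\gamma$. The deferred set is a random ideal of $A\setminus F$ with marginals at most $6\gamma$.*

### 5.4 Posting Sentinels

Halving all the way to $\epsilon$ would take $\log(1/\epsilon)$ steps. We stop much earlier and finish with one batch. The idea is that most states $x$ have a *sentinel*, a state that is almost never irreversible when $x$ is reversible. Otherwise, independent copies of $R$ would cut $A$ into too many separated pieces. Lemma 5.2 then shows that a small set of sentinels serves nearly all states.

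For $\lambda\ge2$, put
$$L=\lceil\log_2\lambda\rceil,\qquad \kappa=\frac1{96(L+1)} .$$

**Lemma 5.5.** *Let $R$ be a random ideal of $A$ with marginals at most $\kappa^3$. With at most $32\Lambda(A)\ln(1/\kappa)$ expected queries, one can find $Z\subseteq A$ with $\mathbb E\,\Lambda(Z)\le\Lambda(A)/8$, such that declaring $A\setminus Z$ irreversible has expected weighted error at most $\Lambda(A)$.*

### 5.5 Combining the Steps

Set $\lambda=H(\epsilon)/\epsilon$, $J=\lceil3\log_2(1/\kappa)\rceil$ and $\gamma=1/(192J)$.

```
Algorithm 1: PEEL, for a given prior
A ← all states
repeat L times:
    split A into A⁰, A¹, F with τ = γ, and declare F      // Lemma 5.1
    on A⁰, and on A¹ with order and labels reversed:
        for j = 0, ..., J−1:
            halving step with τ = γ·2^(−j)                // Corollary 5.4
        sentinel step on the remaining states             // Lemma 5.5
    A ← the states deferred in this pass
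declare A irreversible
```

**Theorem 5.6.** *There is an absolute constant $C$ such that, for every order, every distribution, and every $0<\epsilon\le1/600$,*
$$Q(600\epsilon)\le C\,H(\epsilon)\Big(\ln\ln\frac{H(\epsilon)}{\epsilon}\Big)^2\qquad\text{and}\qquad Q(\epsilon)\ge\frac{\log_2N(8\epsilon)-1}{4}.$$
*The lower bound holds even if arbitrary yes/no questions about $R$ are allowed.*

In the usual nonparametric regime, the extra factor can be removed.

**Theorem 5.7.** *Let $a,\alpha>0$, and suppose that $\ln N(t)\le at^{-\alpha}$ for all $t>0$. Then $Q(\epsilon)\le C_\alpha\,a\epsilon^{-\alpha}$ for all $\epsilon>0$, where $C_\alpha$ depends only on $\alpha$.*

## 6 Relaxing the Requirements

PEEL knows the order and computes with arbitrary posteriors. We now remove each requirement in turn, at a logarithmic price.

### 6.1 Learning with Unknown Dynamics

Here the state space may be continuous. Trajectories of length $T$ are drawn independently from an unknown distribution, and $\rho$ is the law of a uniformly chosen state of a trajectory. A trajectory *enters* a set $G$ if $s_t\notin G$ and $s_{t+1}\in G$ for some $t$. The reversible set is never entered. Let $H_\beta(\epsilon)$ be the metric entropy of the family of measurable sets that are entered with probability at most $\beta$.

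**Theorem 6.1.** *Let $\epsilon,\beta,\delta\in(0,1/2]$, and let $\mathcal C$ be a finite class of classifiers containing $R$. There is an algorithm that takes*
$$n=O\Big(\frac{\ln(|\mathcal C|/\delta)}{\epsilon\min\{\epsilon,\beta\}}\Big)$$
*unlabeled trajectories and does the following, with probability at least $1-\delta$ over them. It queries $O(H_\beta(\epsilon)\log^2(1/\epsilon))$ visited states in $O(\log(1/\epsilon))$ batches, and returns a member of $\mathcal C$ with expected error $O(\epsilon)$.*

The size of the classifier class is paid for entirely in unlabeled experience. The number of labels is governed by the dynamics.

### 6.2 Labeling in Polynomial Time

Consider *random probing with elimination* [6], stopped early. Draw an undetermined state in proportion to $\rho$ and query it. If it is reversible, mark its predecessors reversible. Otherwise mark its successors irreversible. Stop when the undetermined mass is at most $\epsilon$. Every label assigned in this way is correct.

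**Theorem 6.2.** *Let $0<\epsilon\le1/2$ and $\ell=1+\log_2(1/\rho_{\min})$, where $\rho_{\min}$ is the smallest positive mass of a state. The expected number of queries of this rule is $O\big(\ell\,H(\epsilon/(128\ell))\log(1/\epsilon)\big)$.*

For a buffer of $n$ equally weighted states, $\ell=1+\log_2n$.

## 7 Discussion

We have shown that the efficiency of binary search along a trajectory extends to approximate classification in arbitrary environments. Asking whether particular states are reversible is nearly as effective as asking any yes/no questions at all.

Several limitations remain. We do not know whether the doubly logarithmic factor in Theorem 5.6 is necessary. The labelers of Theorems 5.6, 5.7 and 6.1 are not computationally efficient, and the efficient rule pays for the entropy at a logarithmically finer radius. We also assume correct labels. Finally, we count labels only, and not the resets needed to collect the trajectories.

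## A Appendix: Proofs

### A.1 Properties of $\Lambda$

*Proof of Lemma 4.1.* **Monotonicity.** Let $A\subseteq A'$. Extend an ideal $R$ of $A$ to its downward closure $R'$ in $A'$, so that $R'\cap A=R$. Intersecting a sketch of $R'$ with $A$ gives a sketch of $R$ of no larger cost.

**Subadditivity.** By monotonicity we may take $A_1,A_2$ disjoint. Given a random ideal $R$ of their union, draw optimal sketches of $R_i=R\cap A_i$ independently given $R$. The distortions add, and
$$I(R;\tilde R_1,\tilde R_2)\le I(R_1;\tilde R_1)+I(R_2;\tilde R_2).$$

**Additivity.** Let $A_1,A_2$ be separated, with independent random ideals $R_1,R_2$. Then $R_1\cup R_2$ is an ideal of $A_1\cup A_2$. By independence, each of its sketches satisfies
$$I(R_1,R_2;\tilde R)\ge I(R_1;\tilde R\cap A_1)+I(R_2;\tilde R\cap A_2).$$
The distortions again add, so $\Lambda(A_1\cup A_2)\ge\Lambda(A_1)+\Lambda(A_2)$. Induction handles more sets.

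**Upper bounds.** Take $\tilde R=\emptyset$ for the first. For the second, take the nearest member of a smallest cover of radius $t$.

**Lower bound.** Let $A\neq\emptyset$, and let $R$ be $\emptyset$ or $A$ with equal probability. Guess $R=A$ exactly when $\omega(\tilde R)>\omega(A)/2$. If this guess is wrong with probability at least $1/4$, the expected distortion is at least $\omega(A)/8$. Otherwise, Fano's inequality gives $I(R;\tilde R)\ge\ln2-h(1/4)>1/8$, where $h$ is the binary entropy. ∎

*Proof of Lemma 5.2.* Let $g(\gamma)$ be the supremum of $\mathbb E\Lambda(Z)$ over random ideals of $A$ with marginals at most $\gamma$. Given such a $Z$, take $m=\lceil1/(2\gamma)\rceil$ independent copies, and put $Z_i'=Z_i\setminus\bigcup_{j\ne i}Z_j$.

These sets are pairwise separated. Indeed, if $y\in Z_j'$ and $x\preceq y$, then $x\in Z_j$, so $x\notin Z_i'$ for $i\ne j$. Additivity and symmetry give
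$$\mathbb E\Lambda(Z_1')\le\Lambda(A)/m\le2\gamma\Lambda(A).$$
The remainder $Z_1\cap\bigcup_{j>1}Z_j$ is an ideal with marginals at most $(m-1)\gamma^2\le\gamma/2$. By subadditivity,
$$g(\gamma)\le2\gamma\Lambda(A)+g(\gamma/2).$$
Since $g(t)\le t\,\omega(A)\to0$ as $t\to0$, iterating gives $g(\gamma)\le4\gamma\Lambda(A)$. ∎

### A.2 Informative Queries and Amplification

We use the following inequality for random bits $X,\tilde X$:
$$I(X;\tilde X)\ \ge\ 2\operatorname{Var}\big(\mathbb E[X\mid\tilde X]\big)\ \ge\ 2\big(\operatorname{Var}X-\mathbb P(X\ne\tilde X)\big).\tag{1}$$
The first step is Pinsker's inequality. The second follows from the law of total variance and $\mathbb E\operatorname{Var}(X\mid\tilde X)\le\mathbb E(X-\tilde X)^2$.

*Proof of Lemma 5.1.* Fix an optimal sketch $\tilde R$. Conditionally on the answers so far, let
$$p(x)=\mathbb P(R_x=1),\qquad v(x)=p(x)(1-p(x)),\qquad \eta(x)=\mathbb P(R_x\ne\tilde R_x).$$
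While some $x$ has $\tau<p(x)<1-\tau$ and $\eta(x)\le v(x)/2$, query it. No state is queried twice, so this terminates.

By (1), each answer has conditional mutual information at least $v(x)\ge\tau/2$ with $\tilde R$. The transcript is a function of $R$. By the chain rule, the expected number of queries is therefore at most $2I(R;\tilde R)/\tau\le2\Lambda(A)/\tau$.

At the end, let $A^0=\{p\le\tau\}$ and $A^1=\{p\ge1-\tau\}$, and let $F$ be the rest. On $F$ we have $\min\{p,1-p\}\le2v<4\eta$. The expected weighted error on $F$ is thus at most $4\,\mathbb E\,\omega(R\triangle\tilde R)\le4\Lambda(A)$. ∎

*Proof of Lemma 5.3.* Let $m=\lceil1/(4\tau)\rceil$, let $U=R^1\cup\dots\cup R^m$ be the union, and let $\tilde U$ be its sketch. Put
$$F=\{x:\mathbb P(U_x\ne\tilde U_x)>\gamma/16\},$$
so that $\omega(F)\le16K/\gamma$.

Starting from $B=\emptyset$, add a state $x\notin F$ to $B$ whenever $\mathbb E\operatorname{Var}(U_x\mid U\cap B)>\gamma/8$. By (1), applied conditionally on $U\cap B$, each addition raises $I(U\cap B;\tilde U)$ by at least $\gamma/8$. This quantity never exceeds $K$. The process therefore stops with $|B|\le8K/\gamma$.

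Fix $x\notin F$. Let $p=\mathbb P(x\in R)$ and $u=\mathbb E[q(x)(1-q(x))]$. Then $u\le p\le\tau$ and $\mathbb E(1-q(x))^2=1-p-u$. Further conditioning can only lower the expected variance, and the copies are independent. Hence
$$\begin{aligned}
\frac\gamma8&\ge\mathbb E\operatorname{Var}(U_x\mid R^1\cap B,\dots,R^m\cap B)\\
&=(1-p)^m-(1-p-u)^m\\
&\ge mu(1-2\tau)^{m-1}\ \ge\ \frac{mu}2\ \ge\ \frac u{8\tau},
\end{aligned}$$
where we used $m-1\le1/(4\tau)\le m$. Thus $u\le\gamma\tau$. ∎

*Proof of Corollary 5.4.* The query bound is immediate, and the expected weighted error on $F$ is at most $\tau\omega(F)$. The set $Z$ is an ideal of $A\setminus F$ because $q$ is non-increasing along $\preceq$. If $\tau/2<q\le1/2$, then $q(1-q)>\tau/4$. Markov's inequality gives, for $x\notin F$,
$$\mathbb P(x\in Z)\le\mathbb P\big(q(x)>\tfrac12\big)+\mathbb P\big(q(x)(1-q(x))>\tfrac\tau4\big)\le2\tau+4\gamma\le6\gamma.\qquad∎$$

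### A.3 The Sentinel Step

*Proof of Lemma 5.5.* Write $\tau=\kappa^3$ and $\Lambda=\Lambda(A)$. If $\omega(A)<1$, take $Z=\emptyset$ and make no queries. The expected weighted error is at most $\tau\omega(A)\le8\tau\Lambda\le\Lambda$. From now on assume $\omega(A)\ge1$, so that $\Lambda\ge1/8$. Call an ideal $D$ of $A$ *heavy* if $\omega(D)\ge1$.

**Step 1: a small random set meets each heavy ideal with high probability.** Let $\nu$ be a nonnegative measure on $A$ of least total mass $t$ such that $\nu(D)\ge1$ for all heavy $D$. By linear programming duality, there is a random heavy ideal with marginals at most $1/t$. Lemmas 4.1 and 5.2 give $1/8\le4\Lambda/t$, so $t\le32\Lambda$.

Include each state $y$ in $B$ independently, with probability $\min\{1,\nu(y)\ln(1/\kappa)\}$. Then $\mathbb E|B|\le32\Lambda\ln(1/\kappa)$. Any fixed heavy ideal is missed with probability at most $\kappa$.

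**Step 2: most states have a heavy ideal of accurate sentinels.** For $0\le i\le L$, let $r_i=\tau2^{-i}$ and
$$D_i(x)=\{y\in A:\mathbb P(x\in R,\ y\notin R)\le r_i\}.$$
This is an ideal of $A$, because $y'\preceq y$ and $y'\notin R$ imply $y\notin R$. Also $D_0(x)=A$ is heavy. Let $A_i$ be the set of states $x$ for which $i$ is the largest index with $D_i(x)$ heavy. These sets partition $A$. We claim that
$$\sum_{i=0}^Lr_i\,\omega(A_i)\le1920\,\tau(L+1)^2\Lambda.\tag{2}$$

Fix $i<L$, and draw $n=\lceil2L/r_i\rceil$ independent copies of $R$. Note that $1/\tau\le n\le3L/r_i$. The *signature* of a state is the set of indices of the copies that contain it. A *cell* consists of all states of $A$ with a given signature.

If $x\preceq y$, the signature of $x$ contains that of $y$. Distinct cells whose signatures have the same size are therefore separated. By Lemma 4.1, a cell $G$ with $\omega(G)\le8$ has $\omega(G)\le64\Lambda(G)$. Hence, for each signature size, the cells of mass at most $8$ have total mass at most $64\Lambda$.

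Let $x\in A_i$. Then $\omega(D_{i+1}(x))<1$. Each state outside $D_{i+1}(x)$ lies in the cell of $x$ with probability at most
$$(1-r_i/2)^n\le e^{-L}\le1/\lambda .$$
Since $\omega(A)\le\lambda$, the cell of $x$ has expected mass at most $2$. Its signature has expected size at most $n\tau$. By Markov's inequality, with probability at least $1/2$ the mass is at most $8$ and the size is at most $4n\tau$. Summing over $x\in A_i$ with weights $\omega(x)$,
$$\tfrac12\omega(A_i)\le64\Lambda(4n\tau+1)\le320\,n\tau\Lambda .$$
Thus $r_i\,\omega(A_i)\le1920\,\tau L\Lambda$. For the last class, $r_L\,\omega(A_L)\le\tau2^{-L}\lambda\le8\tau\Lambda$. Summing over the classes proves (2).

**Step 3: the deferred set.** Query $B$, and let $q$ denote the posterior marginals. Put
$$Z_i=\{x\in A_i:q(x)>r_i/\kappa\},\qquad Z=\bigcup_{i=0}^LZ_i .$$
By (2), the expected weighted error on $A\setminus Z$ is at most $1920\,\kappa^2(L+1)^2\Lambda\le\Lambda$.

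Fix $x\in A_i$. With probability at least $1-\kappa$, the set $B$ contains some $y\in D_i(x)$. Condition on such a $B$, which is independent of $R$. Then $\mathbb P(y\in R)\le\tau$. Since $y$ was queried,
$$\mathbb E\big[q(x)\mathbf 1\{y\notin R\}\big]=\mathbb P(x\in R,\ y\notin R)\le r_i .$$
Markov's inequality now gives $\mathbb P(x\in Z_i)\le\kappa+\tau+\kappa\le3\kappa$.

Each $Z_i$ is an ideal of the fixed set $A_i$. Lemma 5.2 and subadditivity yield $\mathbb E\Lambda(Z)\le12\kappa(L+1)\Lambda=\Lambda/8$. ∎

### A.4 The Main Theorems

We first record the passage from priors to the worst case. Suppose that for every prior some labeler has at most $b$ expected queries and expected error at most $\eta$. Consider the zero-sum game between deterministic labelers that never repeat a query and ideals, with payoff $(\text{queries})/b+(\text{error})/\eta$. This game is finite, and its value is at most $2$. By the minimax theorem,
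$$Q(2\eta)\le2b.\tag{3}$$

*Proof of Theorem 5.6.* **Upper bound.** Fix a prior, and write $H=H(\epsilon)$. Lemma 4.1 gives $\Lambda(\mathcal S)\le2H$.

Each pass of Algorithm 1 starts from the law of $R\cap A$ given all earlier answers. The two sides $A^0$ and $A^1$ both start from the posterior produced by Lemma 5.1, and each conditions only on its own further answers during that pass. After the halving steps, the remaining marginals are at most $\gamma2^{-J}\le\kappa^3$, so Lemma 5.5 applies.

Every step acts on a subset of $A$, and $\Lambda$ is monotone. Conditionally on the start of the pass, we therefore have
$$\begin{aligned}
\mathbb E[\text{queries}]&\le\Big(\frac2\gamma+\frac{16J}\gamma+64\ln\frac1\kappa\Big)\Lambda(A)=O(J^2)\,\Lambda(A),\\
\mathbb E[\text{weighted error}]&\le\Big(4+2\Big(16\sum_{j\ge0}2^{-j}+1\Big)\Big)\Lambda(A)=70\,\Lambda(A),\\
\mathbb E\,\Lambda(\text{deferred states})&\le2\Big(24J\gamma+\frac18\Big)\Lambda(A)=\frac12\Lambda(A).
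\end{aligned}$$
The last line uses subadditivity, and applies Lemma 5.2 to each halving step conditionally on the answers that precede it.

Over all passes, the expected values of $\Lambda(A)$ sum to at most $2\Lambda(\mathcal S)$. The set left at the end satisfies $\omega(A)\le\lambda\min\{1,\omega(A)\}\le8\lambda\Lambda(A)$. Its expected mass is thus at most $8\lambda2^{-L}\Lambda(\mathcal S)\le8\Lambda(\mathcal S)$.

In total, the expected number of queries is $O(J^2H)$. The expected weighted error is at most $148\Lambda(\mathcal S)\le296H$, which is an error of at most $296\epsilon$ under $\rho$. Since $J=O(\ln\ln(H/\epsilon))$, the bound follows from (3).

**Lower bound.** A maximal family of ideals at pairwise distances greater than $8\epsilon$ is a cover of radius $8\epsilon$. It therefore has $M\ge N(8\epsilon)$ members.

Consider a labeler with expected error at most $\epsilon$ and at most $b$ expected questions on every ideal. By Markov's inequality, on each member it asks at most $4b$ questions and has error at most $4\epsilon$, with probability at least $1/2$. Some fixed outcome of its randomness achieves this on at least $M/2$ members. These members reach distinct leaves of depth at most $4b$ in a binary tree. Hence $M/2\le2^{4b}$. ∎

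*Proof of Theorem 5.7.* Let $\lambda=a\epsilon^{-1-\alpha}$. Let $\Lambda_j$ be the functional $\Lambda$ for the measure $2^{-j}\omega$, and put
$$\Phi=\sum_{j\ge0}(j+1)^2\Lambda_j .$$
Then $\Phi$ is monotone and subadditive, and it satisfies Lemma 5.2. Taking $t=\epsilon2^{j/(1+\alpha)}$ in Lemma 4.1 gives
$$\Lambda_j(\mathcal S)\le2a\epsilon^{-\alpha}2^{-j\alpha/(1+\alpha)},$$
so $\Phi(\mathcal S)=O_\alpha(a\epsilon^{-\alpha})$.

Set $\gamma_j=1/(160(j+1)^2)$ and $\tau_j=2^{-j}/640$, so that $\tau_j\le\gamma_j$. Modify a pass on $A$ as follows. Apply Lemma 5.1 with $\tau_0$. On each side, run halving step $j=0,1,\dots$ with parameters $\tau_j,\gamma_j$ and measure $2^{-j}\omega$. As soon as $\tau_j\omega(A)\le\Phi(A)$, stop and declare the more likely label on the remaining states. There is no sentinel step.

Step $j$ uses at most $8\Lambda_j(A)/\gamma_j$ queries. Its expected error under $\omega$ is at most $16\cdot2^j\tau_j\Lambda_j(A)/\gamma_j$. Both quantities are $O((j+1)^2\Lambda_j(A))$. A pass therefore has $O(\Phi(A))$ expected queries and expected weighted error. Moreover,
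$$\mathbb E\,\Phi(\text{deferred states})\le2\sum_{j\ge0}24\gamma_j\,\Phi(A)\le\tfrac12\Phi(A).$$

Since $\omega(A)\le8\max\{1,\lambda\}\Phi(A)$, the expected mass left after finitely many passes is at most $\Phi(\mathcal S)$. In total we use $O_\alpha(a\epsilon^{-\alpha})$ expected queries and have expected error $O_\alpha(\epsilon)$ under $\rho$. Apply (3) and rescale $\epsilon$. ∎

### A.5 Unknown Dynamics

*Proof of Theorem 6.1.* Let $m=\lceil1/\epsilon\rceil$. Let $\mathcal C_0$ consist of the members of $\mathcal C$ that no sampled trajectory enters, so that $R\in\mathcal C_0$. Let $\mathcal G$ consist of the unions of at most $m$ members of $\mathcal C$ and the intersections of at most $m$ members. Define $\mathcal G_0$ likewise from $\mathcal C_0$. Let $\hat\rho$ be the empirical state distribution, and let $d$ and $\hat d$ be the distances under $\rho$ and $\hat\rho$.

For the stated $n$, two events hold together with probability at least $1-\delta$.

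- Every member of $\mathcal C_0$ is entered with probability at most $\beta/m$. This fails with probability at most $|\mathcal C|e^{-n\beta/m}$.
- All pairs in $\mathcal G$ satisfy $\hat d\le2d+\epsilon$ and $d\le2\hat d+\epsilon$. This follows from the multiplicative Chernoff bound and $|\mathcal G|\le2|\mathcal C|^m$, because $\hat d$ is an average of $n$ independent $[0,1]$-valued variables.

A trajectory that enters a union or an intersection enters one of its constituents. Hence each member of $\mathcal G_0$ is entered with probability at most $\beta$. Take a smallest $\epsilon$-cover of the sets with this property, and choose one member of $\mathcal G_0$ from each ball that contains one. This covers $\mathcal G_0$ at radius $2\epsilon$ under $d$, and so at radius $5\epsilon$ under $\hat d$.

Let $\hat H$ be the metric entropy of $\mathcal G_0$ at radius $5\epsilon$ under $\hat d$. It is determined by the data, and $\hat H\le H_\beta(\epsilon)$. Set $\omega=(\hat H/\epsilon)\hat\rho$. The restriction of any random member of $\mathcal G_0$ to any set of visited states has a sketch of cost at most $6\hat H$.

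Fix a prior on $\mathcal C_0$. Let $p$ denote the current posterior marginals, and let $V=\sum_x\hat\rho(x)p(x)(1-p(x))$. For each $\tau\in[\epsilon,1/2]$ that is a power of $1/2$, apply Lemma 5.3 twice with $\gamma=1/8$:

- to $R$ on the set $\{p\le\tau\}$;
- to the complement of $R$ on the set $\{p\ge1-\tau\}$.

The unions required by the lemma are restrictions of members of $\mathcal G_0$, or complements of these. Query all the resulting sets in one batch of size $O(\hat H\log(1/\epsilon))$. Each exceptional set $F$ has $\hat\rho(F)=O(\epsilon)$.

A state with $\min\{p,1-p\}\in(\tau/2,\tau]$ has variance between $\tau/4$ and $\tau$. After the batch, its expected variance is at most $\tau/8$, unless it lies in the corresponding set $F$. Those exceptional states contribute $O(\tau\epsilon)$ to $V$. The states covered by no value of $\tau$ contribute at most $\epsilon$. Expected variances never increase, so the new value $V'$ satisfies
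$$\mathbb EV'\le V/2+O(\epsilon).$$
After $\lceil\log_2(1/\epsilon)\rceil$ batches, $\mathbb EV=O(\epsilon)$. The posterior majority then has expected empirical error at most $2\,\mathbb EV$.

The limits on queries and batches hold surely. The minimax theorem, applied to labelers that obey these limits, gives one labeler with expected empirical error $O(\epsilon)$ on every member of $\mathcal C_0$. Return the member of $\mathcal C_0$ nearest to its output under $\hat d$. This at most doubles the empirical error, and $d\le2\hat d+\epsilon$ completes the proof. ∎

### A.6 Random Probing

We use Finner's inequality [20] in the following form. Let each $f_x\ge0$ be a function of some of finitely many independent random variables. Let $w_x\ge0$ be weights such that, for each variable, the functions that depend on it have total weight at most $1$. Then
$$\mathbb E\prod_xf_x^{w_x}\le\prod_x(\mathbb Ef_x)^{w_x}.$$

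**Lemma A.1.** *Let $X\subseteq\mathcal S$ have mass $r=\rho(X)>0$. Let $\theta$ be the probability that $x\preceq y$, for independent $x,y$ drawn from $\nu=\rho(\cdot\mid X)$. Then $\ln N(r/(64\ell))\ge1/(128\ell\theta)$.*

*Proof.* Remove the states of mass zero from $X$. By Markov's inequality, the set
$$X'=\{y\in X:\nu\{x:x\preceq y\}\le2\theta\}$$
has $\nu(X')\ge1/2$. For $x\in X'$, the number $u(x)=\nu\{y\in X':x\preceq y\}$ lies in $[\rho_{\min},1]$. This interval meets at most $\ell$ dyadic ranges. Hence, for some $a>0$, the set $Y=\{x\in X':a<u(x)\le2a\}$ has $\nu(Y)\ge1/(2\ell)$.

Mark each $y\in X'$ independently with probability $1-e^{-\nu(y)/a}$. Let $U$ be the downward closure of the marked states. For $x\in Y$, we have $\mathbb P(x\notin U)=e^{-u(x)/a}\in[e^{-2},e^{-1})$.

Fix any set $G$, and let $\xi_x=\mathbf 1\{U_x\ne G_x\}$ for $x\in Y$. Then $\mathbb E\xi_x\ge e^{-2}$, and so $\mathbb Ee^{-\xi_x}\le e^{-1/16}$. Put
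$$w_x=\frac{\nu(x)}{2\theta},\qquad w=\sum_{x\in Y}w_x\ge\frac1{4\ell\theta}.$$
The mark at $y$ affects $\xi_x$ only if $x\preceq y$, and these states have total weight at most $1$. Finner's inequality gives $\mathbb E\exp(-\sum_xw_x\xi_x)\le e^{-w/16}$.

If $\rho(U\triangle G)\le r/(64\ell)$, then $\sum_xw_x\xi_x\le w/32$. By Markov's inequality, this has probability at most $e^{-w/32}$. Since $U$ is always an ideal, a cover of radius $r/(64\ell)$ needs at least $e^{w/32}$ sets. ∎

*Proof of Theorem 6.2.* Suppose that the undetermined states have mass $z>\epsilon$. Let $X$ be the heavier of their reversible and irreversible parts, so that $\rho(X)\ge z/2$.

A query in $X$ determines all its predecessors in the first case, and all its successors in the second. In both cases, the expected mass determined by the next query is at least $\rho(X)^2\theta/z\ge z\theta/4$. By Lemma A.1, this is at least $\eta z$, where
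$$\eta=\frac1{512\,\ell\,H(\epsilon/(128\ell))}.$$
By Markov's inequality, the rule is still running after $t$ queries with probability at most $\min\{1,e^{-\eta t}/\epsilon\}$. Summing over $t$ gives $O(\eta^{-1}\log(1/\epsilon))$ expected queries. ∎
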